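\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cum}{\operatorname{cum}}

\begin{document}
\title{Recommendation with Implicit Feedback under Power-Law Exposure: Polynomial-Time Algorithms and Low-Degree Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In recommendation with implicit feedback, some positive entries of a user-item matrix are observed and the rest must be predicted. If users and items fall into $K$ taste types, exhaustive search needs about $\log K$ exposures per user, whereas known polynomial-time methods need about $K$ under uniform sampling. Real logs are far from uniform, and we study how this gap depends on their skew. We consider an $n\times n$ matrix with i.i.d.\ tastes and a fraction $\eta$ of outliers. The $j$-th most active user is exposed to the $i$-th most popular item with a known probability proportional to $i^{-s}j^{-t}$ (capped at one), independently of tastes. Here $0<t\le s<1$ and $s\ne1/2$, and for accuracy $\delta$ we assume that $n$ exceeds a fixed polynomial in $K/\delta$.

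If $s+t>1$, the gap disappears. A polynomial-time cost-sensitive algorithm attains error $O(\eta+\delta)$ from $O(\delta^{-1}\log(K/\delta))$ exposures per user, which is the minimax rate when $\delta\ge1/K$. If $s+t<1$, then at fixed accuracy $K^{\kappa}\operatorname{polylog}(n)$ exposures per user suffice in polynomial time, where $\kappa=1$ for $s<1/2$ and $\kappa=(1-s-t)/(1-2t)$ for $s>1/2$. For every fixed outlier rate in $(0,1/2)$, we prove a lower bound with the same exponent $\kappa$ against all polynomial estimators of polylogarithmic degree.
\end{abstract}

\section{Introduction}

Most of the data available to a recommender system are clicks, views and purchases. A click shows that a user likes an item. A missing click may mean dislike, or only that the user never saw the item. The system must recover the user-item (U-I) preference matrix from a small part of its positive entries.

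Yang, Zhao, Gao and Liu~\cite{yang} model this matrix as a common preference plus sparse individual deviations. They fit it with a loss that weights observed and unobserved entries differently, with the aim of learning efficiently from few positives. Their guarantee, like that of~\cite{hsieh}, assumes a nuclear norm bounded independently of the dimensions. A 0-1 matrix with $S$ ones has nuclear norm at least $\sqrt S$, so the underlying question remains: how much feedback per user does an efficient algorithm need?

Two difficulties stand in the way. The first is computational. With $K$ types of users and items, about $\log K$ observations per user are statistically enough~\cite{gao}. Spectral methods need about $K$~\cite{xu}, and there is evidence that under uniform sampling no efficient method does much better~\cite{luo}. The second is that sampling is not uniform. A few items and users account for much of the traffic. This skew is usually treated as a nuisance to be corrected.

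In this work we show that skew is a computational resource, and we measure its value. Let item popularity and user activity follow Zipf laws with exponents $0<t\le s<1$, $s\neq1/2$. We assume that exposure probabilities are known and independent of tastes, that tastes are i.i.d., and that the dimension exceeds a fixed polynomial in $K$ and the inverse accuracy. Define
\begin{equation}\label{kappa}
\kappa=\begin{cases}
1, & s<1/2,\\[2pt]
\dfrac{1-s-t}{1-2t}, & s>1/2,\ s+t\le1,\\[7pt]
0, & s+t>1.
\end{cases}
\end{equation}
At fixed accuracy, $K^\kappa$ exposures per user suffice in polynomial time, up to logarithmic factors (Theorem~\ref{upper}). For $s+t>1$ the algorithm reaches the rate of exhaustive search (Theorem~\ref{stat}). For $s+t<1$ and a fixed positive outlier rate, low-degree polynomials cannot improve the exponent (Theorem~\ref{lower}). Thus the exponent stays at $1$ under mild skew, drops to $1/2$ as $s$ crosses $1/2$, and then falls continuously to zero. We also apply these results to thresholded low-rank matrices with outliers (Corollary~\ref{lowrank}).

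The algorithm learns the head of the U-I matrix first and then moves toward the tail, one layer at a time. Every layer is a new sample from the same population. The procedure is therefore an alternating minimization of a single population objective, and the cost of outliers does not compound from layer to layer.

\section{Related Work}

Our results draw on work in recommender systems, and on work about cost-sensitive estimation and its computational limits.

\subsection{Recommender Systems}

The minimax rates for block-structured matrices are attained by least squares over all clusterings~\cite{gao,klopp}. Xu~\cite{xu} showed that singular value thresholding comes within a factor $K/\log K$ of them, and asked whether the minimax rate can be reached in polynomial time. We answer this question affirmatively for our model when $s+t>1$.

The closest earlier work is that of Meka, Jain and Dhillon~\cite{meka}. They complete a real low-rank matrix from power-law samples by a cascade in which known rows and columns determine further ones. Our algorithm is also a cascade, but its data are one-sided bits with outliers, and no row is determined exactly. Very active users are exploited in~\cite{drineas,zhu}, and item co-occurrences in~\cite{cao,zhang}. For two communities, the detection threshold is known to depend on the second moment of the degrees~\cite{gulikers}. To our knowledge, neither the exponent (\ref{kappa}) nor the closing of the gap for $s+t>1$ was known.

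The idea that an easy part of an instance can seed the rest comes from irregular codes~\cite{luby} and seeded compressed sensing~\cite{krzakala}. Our propagation argument is close in spirit to the analysis of greedy algorithms in random order~\cite{mathieu}.

\subsection{Cost-Sensitive Learning and Its Limits}

Unequal misclassification costs~\cite{elkan} can remove the bias caused by unobserved positives~\cite{natarajan,hsieh}. We use this correction, with a different weight for each layer.

Failure of low-degree polynomials is a standard form of evidence for average-case hardness, although it is not a proof against all algorithms. Schramm and Wein~\cite{schramm} developed the method for estimation, and Luo and Gao~\cite{luo} applied it to block models with uniform sampling. We use the cumulant bound of~\cite{schramm}. Since the head of our matrix may be learnable, we apply the bound after revealing the head, and show that this information does not reach the tail.

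\section{Problem Setting}

There are $n$ items and $n$ users, indexed by decreasing popularity and activity. Item tastes $\xi_1,\dots,\xi_n$ are i.i.d., and independently user tastes $\zeta_1,\dots,\zeta_n$ are i.i.d. Given the tastes, the preferences $Y_{ij}\in\{0,1\}$ are independent with means $P(\xi_i,\zeta_j)$. The two taste laws and the measurable function $P$ are unknown.

We call this a \emph{$(K,\eta)$-model}, for $K\ge2$, if there are maps $\phi,\psi$ from tastes to \emph{types} in $[K]$ and a table $F^*\in\{0,1\}^{K\times K}$ such that
\[
\Pr\big(Y_{ij}\ne F^*(\phi(\xi_i),\psi(\zeta_j))\big)\le\eta .
\]
The table is the common preference, and entries that disagree with it are \emph{outliers}. Types need not be balanced or separated, and outliers may depend on the tastes.

Each pair is \emph{exposed}, independently of everything else, with probability
\begin{equation}\label{zipf}
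\rho_{i,j}=\min\Big\{1,\ \frac kn\Big(\frac ni\Big)^{s}\Big(\frac nj\Big)^{t}\Big\},\qquad 1\le k\le n .
\end{equation}
We observe $A_{ij}=1$, a \emph{click}, if the pair is exposed and $Y_{ij}=1$. Otherwise $A_{ij}=0$. The learner knows $A$, $K$ and the probabilities (\ref{zipf}), but not which pairs were exposed. An average user has $\Theta(k)$ exposures and $\Theta(pk)$ clicks, where $p=\E Y_{ij}$.

Throughout, $0<t\le s<1$ and $s\ne1/2$. The order $t\le s$ is no restriction, since the matrix can be transposed. The symbols $C$ and $c$ denote sufficiently large and sufficiently small positive constants that depend only on $s,t$.

\section{Algorithm}

For $s<1/2$ a truncated singular value decomposition suffices. For $s>1/2$ we proceed in two steps: 1) build a table of preferences from the head of the matrix, and 2) carry the labels of this table to the tail. Both use one cost-sensitive subroutine.

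\subsection{Cost-Sensitive Learning}

\subsubsection{Measurement}
For a prediction $X\in\{0,1\}^{n\times n}$, let
\[
\err(X)=n^{-2}\,\E\sum_{i,j}|X_{ij}-Y_{ij}| .
\]
The expected misclassification cost of~\cite{elkan,yang}, with any class costs in $[0,1]$, is at most $n^2\err(X)$. If $\err(X)\le\epsilon p$, then false negatives and false positives together are, in expectation, at most $\epsilon$ times the expected number of positives.

\subsubsection{Learning Method}
To \emph{thin} a block of $A$ to a rate $\varrho\le\min\rho_{i,j}$, we keep each click independently with probability $\varrho/\rho_{i,j}$. The block then has uniform exposure $\varrho$. On thinned data we minimize the weighted 0-1 objective of~\cite{hsieh,yang} directly, over a finite set of candidates. The following lemma uses a standard exponential moment argument.

\begin{lemma}\label{select}
Let $(y_e,b_e)$, $e\in[N]$, be independent pairs with $y_e\in\{0,1\}$. Independently, let $A_e=y_e$ with probability $\varrho$ and $A_e=0$ otherwise. For $h$ in a finite set $\mathcal H$ of 0-1 functions, put $R(h)=N^{-1}\sum_e\Pr(h(b_e)\ne y_e)$. Let $\hat h$ minimize
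\begin{equation}\label{loss}
\mathcal L(h)=\alpha\sum_{A_e=1}I_{(h(b_e)=0)}+\sum_{A_e=0}I_{(h(b_e)=1)}
\end{equation}
with $\alpha=2/\varrho-1$. Then for every $\theta\in(0,1]$,
\[
\E R(\hat h)\le(1+\theta)\min_{h\in\mathcal H}R(h)+\frac{18\log|\mathcal H|}{\theta\varrho N}.
\]
\end{lemma}
\begin{proof}
Let $h^*$ attain the minimum $R^*$. We have $\mathcal L(h)-\mathcal L(h^*)=\sum_eZ_e$, where
\[
Z_e=(h(b_e)-h^*(b_e))(1-2A_e/\varrho).
\]
These variables are independent, $|Z_e|\le2/\varrho$, and
\begin{align*}
\textstyle\sum_e\E Z_e&=N(R(h)-R^*),\\
\textstyle\sum_e\E Z_e^2&\le4N(R(h)+R^*)/\varrho .
\end{align*}
Put $\lambda=\theta\varrho/12$ and $g(h)=(1-\theta/3)R(h)-(1+\theta/3)R^*$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E\exp\big(\lambda Ng(h)-\lambda(\mathcal L(h)-\mathcal L(h^*))\big)\le1 .
\]
Sum over $h$, use $\mathcal L(\hat h)\le\mathcal L(h^*)$, and apply Jensen's inequality. This gives $\lambda N\,\E g(\hat h)\le\log|\mathcal H|$, and the claim follows by rearranging.
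\end{proof}

\subsection{Robust Representation of the Head}

Let $s>1/2$, $\delta\in(0,1/2]$ and $n\ge(K/\delta)^C$. Put
\[
L=\lceil\log_2n\rceil,\qquad K_1=\lceil K/\delta\rceil,\qquad\beta=\delta/L .
\]
Let $M_0$ be the least power of two that is at least $(K_1/\beta)^3$. If $s+t>1$, put $M_1=M_0$. Otherwise let $M_1$ be the largest power of two that is at most $nK^{-1/(1-2t)}$. In both cases $M_0\le M_1\le n$.

Split the items and the users by index modulo three. Each of the nine resulting blocks is predicted by its own run. In a run, the items and users of that block are the \emph{targets}. One other item class supplies \emph{training items}. The two other user classes supply \emph{training users} and \emph{probes}, and the probes are split into $L$ nearly equal groups. For a power of two $M\in[M_0,n]$, the \emph{layers} $I_M$ and $J_M$ consist of the training items and training users with index in $(M/2,M]$. Each has at least $M/12$ members.

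\subsubsection{Labeling the Popular Items}
We label $I_{M_0},I_{2M_0},\dots,I_{M_1}$ in turn by a version of Lloyd's clustering iteration. Each available label $a\in[K_1]$ has a set $R_a$ of $m$ representative items. Initially $m=1$, and $R_a$ contains the $a$-th training item. For an item of taste $\xi$, define
\[
d_a(\xi)=\E(Y-\bar Y_a)^2 .
\]
Here $Y$ is the preference of a new random user for this item, and $\bar Y_a$ is that user's mean preference for $R_a$. The item tastes are held fixed.

To label $I_M$, take an unused group of probes and thin their clicks on $I_M$ and on the representatives to $\varrho=\rho_{M,n}$. For a probe $j$, let $N=\sum_{i'\in R_a}A_{i'j}$ and form
\begin{equation}\label{score}
T_{iaj}=\frac{N(N-1)}{\varrho^2m^2}+\frac{N}{\varrho m^2}-\frac{2A_{ij}N}{\varrho^2m}.
\end{equation}
Its mean is $d_a(\xi_i)$ minus a term that does not depend on $a$. Split the group into $16L$ nearly equal batches. Give item $i$ the label $a_i$ that minimizes the median of the batch means of (\ref{score}).

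Then set $m=\lceil\beta M/K_1\rceil$. For each label carried by at least $m$ items of $I_M$, the first $m$ of them become its representatives. The other labels are discarded. Some label survives, because $K_1m\le2\beta M\le|I_M|$.

Here and below, a set is labeled by applying one procedure separately to each of its members, none of which has been examined before in the run. Condition on all previously examined items and users, including the current probes, and on the entries among them. The pairs (taste, label) in the new set are then i.i.d. We call their law a \emph{rule}. Its first marginal is the original taste law. The \emph{distortion} of an item rule $\pi$ is
\[
\Delta(\pi)=\E\,\Var(Y\mid a,\zeta),
\]
where $(\xi,a)\sim\pi$, the user taste $\zeta$ is independent, and $Y$ is Bernoulli with mean $P(\xi,\zeta)$. Write $\pi_M$ for the rule of $I_M$ in this stage.

\begin{lemma}\label{head}
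Suppose that the values $\varrho,m$ used to label each of $I_{M_0},\dots,I_{M_1}$ satisfy
\begin{equation}\label{cond1}
\frac1{\varrho n}+\frac1{\varrho^2nm}\le\frac{c\beta^2}{L^2}.
\end{equation}
Then $\E\Delta(\pi_{M_1})\le2\eta+C\delta$.
\end{lemma}
\noindent The proof is in the Appendix.

\subsubsection{Computation of the Table}
Split $I_{M_1}$ into halves $I'$ and $S_0$. Call the first $K_1$ training users \emph{prototypes}. For the $b$-th prototype, thin the clicks on $I'$ to $\rho_{M_1,3K_1}$. Let $F(\cdot,b)$ minimize (\ref{loss}) over all functions from item labels to $\{0,1\}$. This minimization separates over the labels. It yields a table $F\in\{0,1\}^{K_1\times K_1}$, which stays fixed from now on.

For an item rule $\pi$ and a user rule $\sigma$, let
\[
\Phi(\pi,\sigma)=\Pr(F(a,b)\ne Y),
\]
where $(\xi,a)\sim\pi$ and $(\zeta,b)\sim\sigma$ are independent.

\begin{lemma}\label{table}
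If (\ref{cond1}) holds at every step and
\begin{equation}\label{cond2}
M_1\,\rho_{M_1,3K_1}\ge K_1/\delta,
\end{equation}
then $\E\min_\sigma\Phi(\pi_{M_1},\sigma)\le10\eta+C\delta$.
\end{lemma}
\noindent The proof is in the Appendix.

\subsection{Optimization}

Let $M_*$ be the largest power of two that is at most $n$. Let $S_0,S_1,\dots,S_T$ be the sequence
\[
S_0,\ J_{M_1},\ I_{2M_1},\ J_{2M_1},\ \dots,\ J_{M_*/2},\ I_{M_*},
\]
followed by the target users and then the target items. At step $l$ we thin the block between $S_{l-1}$ and $S_l$ to its smallest exposure probability $\varrho_l$. Each member of $S_l$ then chooses the row or column of $F$ that minimizes (\ref{loss}) against the labels of $S_{l-1}$. Put $N_l=\varrho_l|S_{l-1}|$. Alg.~\ref{htt} summarizes this head-to-tail procedure.

\begin{algorithm}[t]
\caption{Head-to-tail learning (one target block)}\label{htt}
\begin{algorithmic}[1]
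\STATE {\bf Input}: $A$, $K$, $\delta$ and the probabilities (\ref{zipf}).
\STATE {\bf Initialize}: $R_a=\{a\text{-th training item}\}$, $a\in[K_1]$.
\FOR{$M=M_0,2M_0,\dots,M_1$}
\STATE Label $I_M$ using (\ref{score}) and renew the sets $R_a$.
\ENDFOR
\STATE Fit the table $F$ from $I'$ and the prototypes.
\FOR{$l=1,\dots,T$}
\STATE Label $S_l$ against $S_{l-1}$ by (\ref{loss}) with $\alpha=2/\varrho_l-1$.
\ENDFOR
\STATE {\bf Output}: $X_{ij}=F(a_i,b_j)$, where $a_i,b_j$ are the labels of the targets.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{tail}
Let $\Gamma=\sum_{l=1}^TN_l^{-1/2}$. The expected fraction of errors on the target block is at most
\[
e\,\Big(\E\min_\sigma\Phi(\pi_{M_1},\sigma)+18\,\Gamma^2\log K_1\Big).
\]
\end{lemma}
\begin{proof}
Put $\Phi_0=\min_\sigma\Phi(\pi_{M_1},\sigma)$. For $1\le l<T$, let $\Phi_l$ be the value of $\Phi$ at the rules of $S_{l-1}$ and $S_l$. Let $\Phi_T$ be the realized error fraction on the target block. With $\theta_l=N_l^{-1/2}/\Gamma$, we claim that
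\begin{equation}\label{step}
\E\Phi_l\le(1+\theta_l)\E\Phi_{l-1}+\frac{18\log K_1}{\theta_lN_l}.
\end{equation}

Let $l<T$. Condition on the history that determines $F$ and the rule of $S_{l-1}$, and on the taste of one member of $S_l$. Its preferences on $S_{l-1}$, paired with the labels of $S_{l-1}$, are i.i.d. Apply Lemma~\ref{select} and average over the taste. The left side becomes the conditional mean of $\Phi_l$. The minimum on the right becomes the smallest value of $\Phi$ that any rule attains against the rule of $S_{l-1}$. For $l=1$ this is $\Phi_0$. For $l>1$ it is at most $\Phi_{l-1}$, because the rule of $S_{l-2}$ is a competitor.

For $l=T$, apply Lemma~\ref{select} conditionally on the labels of the target users and on one target row of $Y$. Now $R$ is the realized error fraction in that row. Given the taste of the item and the user rule, the expected minimum of $R$ is at most the minimum of its expectation. The same comparison then gives (\ref{step}).

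Finally, $\prod_l(1+\theta_l)\le e$ and $\sum_l(\theta_lN_l)^{-1}=\Gamma^2$.
\end{proof}

At scale $M$, the quantity $N_l$ has order $\min\{M,\ k(n/M)^{s+t-1}\}$. If $s+t>1$, the second term grows toward the head, so propagation can start there. If $s+t<1$, propagation can start only at a fraction $x=M/n$ with $kx^{1-s-t}\gtrsim1$. By (\ref{cond1}), co-clicks reach that fraction when $k^2x^{1-2s}\gtrsim K$. The two requirements meet at $k=K^\kappa$.

\subsection{Theoretical Analysis}

We now state the guarantees. Their proofs are in the Appendix.

\begin{thm}\label{upper}
Let $0<t\le s<1$, $s\ne1/2$, $\delta\in(0,1/2]$ and $n\ge(K/\delta)^C$. Suppose that
\[
k\ge\begin{cases}
\delta^{-1}\log(K/\delta), & s+t>1,\\
C\,K^{\kappa}(\delta^{-1}\log n)^4, & s+t\le1 .
\end{cases}
\]
There is a randomized algorithm that, in every $(K,\eta)$-model with exposure (\ref{zipf}), returns $X$ with
\[
\err(X)\le28\eta+C\delta .
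\]
It runs in time $n^{O(1)}$, with an absolute exponent.
\end{thm}

\textbf{Remark:}
Let $s+t>1$ and take $\delta=\epsilon p$, with $n$ as in the theorem. Then $O(\epsilon^{-1}\log(K/(\epsilon p)))$ clicks per user give $\err(X)/p\le28\eta/p+C\epsilon$. Class imbalance affects the number of clicks only logarithmically.

Without a limit on computation, the exponents $s,t$ affect only constants.

\begin{thm}\label{stat}
Let $n\ge K^2$ and $k\le n/16$. Exhaustive search attains $\err(X)\le2\eta+C(\log K)/k$ in every $(K,\eta)$-model. There is a $(K,0)$-model in which every estimator has $\err(X)\ge c\min\{1,(\log K)/k\}$.
\end{thm}

Hence Theorem~\ref{upper} attains the minimax rate when $s+t>1$ and $\delta\ge1/K$. For $s+t<1$ we use the following instance. Let $K=2^{d+1}$ and $0<\eta<1/2$. The tastes $(\varepsilon_i,\mathbf u_i)$ and $(\varepsilon'_j,\mathbf v_j)$ are uniform on $\{\pm1\}\times\mathbb F_2^d$, and
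\begin{equation}\label{hard}
\chi_{ij}=\varepsilon_i\varepsilon'_j(-1)^{\mathbf u_i\cdot\mathbf v_j},\qquad
P_{ij}=\frac{1+(1-2\eta)\chi_{ij}}2 .
\end{equation}
This is a $(K,\eta)$-model with common preference $(1+\chi)/2$.

\begin{thm}\label{lower}
Let $0<t\le s$, $s+t<1$, $s\ne1/2$ and $n\ge K^C$. Let $D\ge1$ and suppose that
\[
k\le c\,\eta\,K^{\kappa}/D^4 .
\]
In the model (\ref{hard}), all real polynomials $g_{ij}$ of degree at most $D$ in the entries of $A$ satisfy
\[
n^{-2}\sum_{i,j}\E\big(g_{ij}(A)-\chi_{ij}\big)^2\ge1-5/K .
\]
\end{thm}

\textbf{Remark:}
The zero estimator has mean squared error $1$. For small constants $\eta$ and $\delta$, the output of Theorem~\ref{upper} gives an estimator $X_{ij}-1/2$ with mean squared error at most $3/4$. For $D=\operatorname{polylog}(n)$, the conditions on $k$ in the two theorems differ by a polylogarithmic factor. When $K$ is a small power of $n$, they therefore meet at $K^{\kappa+o(1)}$.

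Finally we return to low-rank preferences. Call the model a \emph{rank-$r$ model with outlier rate $\eta$} if $Y_{ij}$ differs with probability at most $\eta$ from $I_{(\langle f_1(\xi_i),f_2(\zeta_j)\rangle>\tau)}$, for some threshold $\tau$ and maps $f_1,f_2$ into $\mathbb R^r$. No margin, norm bound or incoherence is assumed.

\begin{cor}\label{lowrank}
(a) Let $s+t>1$, $\delta\in(0,1/2]$, $n\ge\delta^{-Cr}$ and $k\ge Cr\delta^{-1}\log(1/\delta)$. A polynomial-time algorithm attains $\err(X)\le28\eta+C\delta$ in every rank-$r$ model with outlier rate $\eta$.

(b) Fix $\eta\in(0,1/2)$. For all large $r$, there is
\[
K=\exp\big(\Theta_\eta((\log r/\log\log r)^2)\big)
\]
such that (\ref{hard}), with noise $\eta/2$, is a rank-$r$ model with outlier rate $\eta$. Thus, if $s+t<1$, $s\ne1/2$ and $n\ge K^C$, Theorem~\ref{lower} applies with $k$ and $D$ both superpolynomial in $r$.
\end{cor}

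\section{Conclusion}

We studied recommendation with implicit feedback when tastes are i.i.d., exposure follows known Zipf laws independently of tastes, and the dimension is polynomially large in the number of types and the inverse accuracy. If the exponents sum to more than one, a polynomial-time algorithm matches the rate of exhaustive search. If they sum to less than one, our algorithms and a low-degree lower bound give the same exponent (\ref{kappa}). We have not treated the line $s=1/2$, and we have not proved hardness for general polynomial-time algorithms. Unknown exposure probabilities, and exposure that depends on taste, are left for future work.

\section{Appendix}

We use the following \emph{matching fact} twice. Let $Z,Z_1,\dots,Z_{K_1}$ be i.i.d., each with a type in $[K]$, and let $p_u$ be the probability of type $u$. The probability that no $Z_b$ has the type of $Z$ is
\[
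\textstyle\sum_up_u(1-p_u)^{K_1}\le K/K_1\le\delta .
\]
Otherwise let $Z'$ be the first $Z_b$ that does. Given the types, $Z'$ has the law of $Z$ conditioned on its type. Hence $\E[g(Z');Z'\text{ exists}]\le\E g(Z)$ for every $g\ge0$.

\medskip
\textbf{Proof of Lemma~\ref{head}}
\begin{proof}
\emph{Estimation.} Given $Y$, the first two terms of (\ref{score}) have total mean $\bar Y_a^2$, and the last has mean $-2Y_{ij}\bar Y_a$. So, given the item tastes, $\E T_{iaj}=d_a(\xi_i)-\E[Y_{ij}\mid\xi_i]$.

The sum of the first two terms is the average over $i'\in R_a$ of
\[
\frac{A_{i'j}}{\varrho}\cdot\frac1m\Big(1+\frac{N-A_{i'j}}{\varrho}\Big).
\]
Given $Y$, the two factors are independent. The first has second moment at most $1/\varrho$. The second has mean in $[0,1]$ and variance at most $1/(\varrho m)$. The same statements hold for $(A_{ij}/\varrho)\cdot N/(\varrho m)$. Therefore
\[
\E T_{iaj}^2\le9\varrho^{-1}\big(1+1/(\varrho m)\big).
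\]
The probes are i.i.d., and a batch has at least $n/(100L^2)$ of them. By (\ref{cond1}) and Chebyshev's inequality, a batch mean is within $\beta$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within $\beta$ with probability at most $e^{-2L}$. Take a union bound over labels, noting $K_1e^{-2L}\le\beta$ and $0\le d_a\le1$. We get
\[
\E d_{a_i}(\xi_i)\le\E\min_ad_a(\xi_i)+3\beta .
\]
Given the history, the label $a$ and a new user $\zeta$, the variables $Y$ and $\bar Y_a$ are independent. Their mean squared difference is then at least $\Var(Y\mid a,\zeta)$. Thus
\begin{equation}\label{lloyd}
\E\Delta(\pi_M)\le\E\min_ad_a(\xi)+3\beta .
\end{equation}

\emph{The first layer.} Here $d_a(\xi)$ is the probability that a new user has different preferences for the item and for the representative. If the two items have the same type, one of these entries must be an outlier. The matching fact gives $\E\min_ad_a(\xi)\le2\eta+\delta$.

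\emph{Later layers.} Suppose the representatives come from $I_M$. Condition on the history that determines $\pi_M$, and draw one more pair $(\xi,a)$ from $\pi_M$. It is exchangeable with the pairs in $I_M$. Among these $|I_M|+1$ pairs, at most $K_1m$ carry a label that occurs at most $m$ times. So $a$ has been discarded with probability at most $K_1m/|I_M|\le24\beta$.

Otherwise, given all labels, $\xi$ and the tastes in $R_a$ are i.i.d.\ from $\pi_M(\cdot\mid a)$. The conditional mean of $d_a(\xi)$ is then $(1+1/m)\E_\zeta\Var(Y\mid a,\zeta)$. Since $m\ge1/\beta$,
\[
\E\min_ad_a(\xi)\le\E\Delta(\pi_M)+25\beta .
\]
Together with (\ref{lloyd}), this gives $\E\Delta(\pi_{2M})\le\E\Delta(\pi_M)+28\beta$. There are at most $L$ layers, and $L\beta=\delta$.
\end{proof}

\textbf{Proof of Lemma~\ref{table}}
\begin{proof}
Write $\pi=\pi_{M_1}$ and $R(h,\zeta)=\Pr(h(a)\ne Y\mid\zeta)$ for $(\xi,a)\sim\pi$. Since $\min\{z,1-z\}\le2z(1-z)$ on $[0,1]$, we have $\E_\zeta\min_hR(h,\zeta)\le2\Delta(\pi)$. Apply Lemma~\ref{select} with $\theta=1$ and $\log|\mathcal H|\le K_1$. By (\ref{cond2}), a prototype $b$ with taste $\zeta^{(b)}$ satisfies
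\[
\E R(F(\cdot,b),\zeta^{(b)})\le4\,\E\Delta(\pi)+C\delta .
\]
Let $o(\zeta)$ be the probability that an entry of a user with taste $\zeta$ is an outlier. Then $\E o(\zeta)\le\eta$. If $\zeta$ and $\zeta'$ have the same type, then
\[
R(h,\zeta)\le R(h,\zeta')+o(\zeta)+o(\zeta').
\]
Given $\pi$ and the labeled items $I'$, the pairs $(\zeta^{(b)},F(\cdot,b))$ are i.i.d. Let $\sigma$ assign to a user the first prototype of the same type, if there is one. The matching fact gives
\[
\E\Phi(\pi,\sigma)\le4\,\E\Delta(\pi)+2\eta+C\delta .
\]
Now apply Lemma~\ref{head}.
\end{proof}

\textbf{Proof of Theorem~\ref{upper}}
\begin{proof}
First let $s>1/2$, and run Alg.~\ref{htt} on each of the nine blocks. The runs share data, which is harmless because we only add expectations. Since $10e<28$, Lemmas~\ref{table} and~\ref{tail} reduce the claim to checking (\ref{cond1}), (\ref{cond2}) and $\Gamma^2\log K_1\le C\delta$.

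By choosing the constant in $n\ge(K/\delta)^C$, we may assume that $K_1$, $1/\beta$ and $M_0$ are below any fixed positive power of $n$. At the first layer, $m=1$ and $\varrho\ge n^{s-1}/M_0$. The left side of (\ref{cond1}) is then at most $2M_0^2n^{1-2s}$, so (\ref{cond1}) holds there. Also, each dyadic scale $M\in[M_1,M_*]$ accounts for at most four propagation steps, and these satisfy
\begin{equation}\label{degree}
N_l\ge c\min\{M,\ k(n/M)^{s+t-1}\}.
\end{equation}

\emph{Case $s+t>1$.} Here $M_1=M_0$, so (\ref{cond1}) is verified. Condition (\ref{cond2}) holds because
\[
M_0\,\rho_{M_0,3K_1}\ge\min\{M_0,\ n^{s+t-1}/(3K_1)\}.
\]
By (\ref{degree}), $\Gamma$ is bounded by two geometric series, and $\Gamma^2\le C(1/M_0+1/k)$. Hence $\Gamma^2\log K_1\le C\delta$.

\emph{Case $s>1/2$, $s+t\le1$.} Put $x=K^{-1/(1-2t)}$. Then $xn/2<M_1\le xn$, and
\[
x^{1-s-t}=K^{-\kappa},\qquad Kx^{2s-1}=K^{2\kappa}.
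\]
When $I_M$ is labeled, for $M_0<M\le M_1$, we have $m\ge\beta M/(2K_1)$. The left side of (\ref{cond1}) is therefore at most
\[
\frac1k+\frac1n+\frac{2K_1x^{2s-1}}{\beta k^2}\le\frac2k+\frac{4LK^{2\kappa}}{\delta^2k^2}.
\]
By the assumption on $k$, this is at most $c\delta^2/L^4$, as required. Since $t>0$, condition (\ref{cond2}) follows from
\[
M_1\rho_{M_1,3K_1}\ge\min\{M_1,\ xn^t/(6K_1)\}.
\]
By (\ref{degree}), every $N_l$ is at least $c\min\{M_0,kK^{-\kappa}\}\ge c(L/\delta)^3$. There are $O(L)$ steps and $\log K_1\le L$, so $\Gamma^2\log K_1\le C\delta$.

\emph{Case $s<1/2$.} We use the usual spectral argument (see~\cite{xu}). Thin the whole matrix to $\varrho=k/n$ and write $A/\varrho=Y+E$. Let $\hat U$ be a best rank-$K$ approximation of $A/\varrho$. Let $U$ be the common preference matrix, which has rank at most $K$. Optimality of $\hat U$ gives
\[
\|\hat U-Y\|_F^2-\|U-Y\|_F^2\le2\sqrt{2K}\,\|E\|_{op}\|\hat U-U\|_F .
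\]
By the triangle inequality,
\[
\|\hat U-Y\|_F\le\|U-Y\|_F+2\sqrt{2K}\,\|E\|_{op}.
\]
Given $Y$, the entries of $\varrho E$ are independent, centered, bounded by $1$, and of variance at most $\varrho$. The matrix Bernstein inequality~\cite{tropp} gives
\[
\Pr(\|\varrho E\|_{op}\ge z)\le2n\exp\big(-z^2/(2k+2z/3)\big).
\]
As $k\ge L$, it follows that $\E\|E\|_{op}^2\le Cn^2L/k$. Rounding $\hat U$ at $1/2$ makes at most $4\|\hat U-Y\|_F^2$ errors. So $\err(X)\le8\eta+CKL/k\le8\eta+C\delta$.
\end{proof}

\textbf{Proof of Theorem~\ref{stat}}
\begin{proof}
For the upper bound, thin to $\varrho=k/n$ and condition on $Y$. Apply Lemma~\ref{select} with $\theta=1$ to all $n^2$ entries, taking for $\mathcal H$ all 0-1 matrices with $K$ row types and $K$ column types. Here $\log|\mathcal H|\le2n\log K+K^2$ and $\varrho N=kn$.

For the lower bound, let $d=\lfloor\log_2K\rfloor$ and $\gamma=\min\{1,cd/k\}$. An item has each of the types $1,\dots,d$ with probability $\gamma/d$, and otherwise has a type that nobody likes. Each user likes a uniformly random subset of $[d]$.

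Fix $i,j>n/2$ and suppose that item $i$ has a type in $[d]$. User $j$ is exposed to some item of this type with probability at most $4k/n+Ck\gamma/d\le1/2$. If there is no such exposure, $Y_{ij}$ is a fair bit independent of $A$. Hence $\err(X)\ge\gamma/16$.
\end{proof}

\textbf{Proof of Theorem~\ref{lower}}
\begin{proof}
Put $q=K/2$, $\lambda=(D+1)^4/\eta$ and $b=c_0q^\kappa$, where $c_0\le1$ is chosen below. The hypothesis on $k$ gives $\lambda k\le b\le q$. In particular $q\ge16$ and $(D+2)^2\le q$. Define
\[
x=\begin{cases}q^{-1/(1-2s)},&s<1/2,\\ q^{-1/(1-2t)},&s>1/2,\end{cases}
\qquad\omega^2=q^4n^{s+t-1}.
\]
Since $n\ge K^C$, we have $\omega\le x\le1/q$ and $xn\ge1$. Moreover, every pair $e$ has $\lambda\rho_e\le qn^{s+t-1}\le1/2$.

View items and users as vertices and pairs as edges. A vertex is \emph{revealed} if its index is at most $xn$, and \emph{hidden} otherwise. Let $\mathcal R$ denote the revealed tastes. Fix an edge $e_0=(i_0,j_0)$ with both ends hidden. We show that
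\begin{equation}\label{goal}
\E(g(A)-\chi_{e_0})^2\ge1-8/q^2
\end{equation}
for every $g$ of degree at most $D$. At most a fraction $2/q$ of all edges have a revealed end, and $2/q+8/q^2\le5/K$. So (\ref{goal}) proves the theorem.

\emph{Step 1: reduction to cumulants.} This is the argument of~\cite{schramm}, applied conditionally on $\mathcal R$. Write $A_e=I_{(U_e\le p_e)}$, where $p_e=\rho_eP_e\in[\eta\rho_e,1/2]$. The $U_e$ are uniform on $[0,1]$, independent of each other and of the tastes. Put
\[
Z_e=I_{(U_e\le\eta\rho_e)}/(\eta\rho_e)-2I_{(U_e>1/2)} .
\]
Given the tastes, $\E Z_e=0$ and $\E Z_eA_e=1$. Also $\E Z_e^2=1/(\eta\rho_e)+2$. Define
\[
W=\sum_{|H|\le D}\cum\big(\chi_{e_0},(p_e)_{e\in H}\mid\mathcal R\big)\prod_{e\in H}Z_e ,
\]
where $H$ ranges over sets of edges and $\cum$ is the joint cumulant.

For an edge set $H'$, the mean of $\prod_{e\in H}Z_e\prod_{e\in H'}A_e$ given the tastes is $\prod_{e\in H'\setminus H}p_e$ if $H\subseteq H'$, and zero otherwise. The moment-cumulant formula therefore gives, for $|H'|\le D$,
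\[
\E\Big[W\prod_{e\in H'}A_e\Big]=\E\Big[\chi_{e_0}\prod_{e\in H'}A_e\Big].
\]
Hence $\E gW=\E g\chi_{e_0}$, and $\E(g-\chi_{e_0})^2\ge1-\E W^2$.

Let $\mathsf c_H=\cum(\chi_{e_0},(\chi_e)_{e\in H}\mid\mathcal R)$. The products of the $Z_e$ are orthogonal and independent of $\mathcal R$. Each $p_e$ is affine in $\chi_e$ with slope at most $\rho_e/2$. Thus
\begin{equation}\label{W}
\E W^2\le\sum_{|H|\le D}\E\mathsf c_H^2\prod_{e\in H}\frac{\rho_e}{\eta}.
\end{equation}

\emph{Step 2: the graphs that contribute.} Let $H^+$ be the multigraph formed by adding a copy of $e_0$ to $H$. A joint cumulant vanishes if its arguments split into two independent groups. So $\mathsf c_H=0$ unless every edge has a hidden end and the hidden vertices of $H^+$ induce a connected graph. Flipping the random sign of a hidden vertex preserves the law of the tastes. So $\mathsf c_H=0$ also unless every hidden vertex has even degree in $H^+$. In particular $\mathsf c_\emptyset=0$.

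For each remaining $H$, choose a spanning tree $\mathcal T$ of $H^+$ that contains the added copy of $e_0$ and has every revealed vertex as a leaf. Let $v$ be the number of hidden vertices of $H^+$. Let $f$ be the number of edges outside $\mathcal T$, and $\ell$ the number of hidden leaves of $\mathcal T$. Each hidden leaf meets an edge outside $\mathcal T$, so $\ell\le2f$.

\emph{Step 3: size of a cumulant.} We claim that
\begin{equation}\label{cum}
\E\mathsf c_H^2\le(D+1)^{4|H|}\,q^{-v+2f}.
\end{equation}
The cumulant is a linear combination of the products $\prod_{S\in\Pi}\E[\prod_{e\in S}\chi_e\mid\mathcal R]$, over partitions $\Pi$ of the edges of $H^+$. The absolute values of the coefficients sum to at most $(|H|+1)^{|H|+1}\le(D+1)^{2|H|}$. It suffices to bound the second moment of each product by $q^{-v+2f}$.

Expand the square using two independent copies of the hidden tastes for each part $S$. This gives the mean of a product of the $\chi_e$ over a larger bipartite graph. Let $B$ be its biadjacency matrix over $\mathbb F_2$. The signs contribute a factor $0$ or $1$. Each of the $d$ coordinates contributes $2^{-\rank B}$. So the mean is at most $q^{-\rank B}$.

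For each hidden vertex, add together its first copies over all parts, and likewise its second copies. This does not increase the rank, and it produces
\[
\begin{pmatrix}B_0&0&B_1\\0&B_0&B_1\\B_2&B_2&0\end{pmatrix}.
\]
Here $B_0,B_1,B_2$ are blocks of the biadjacency matrix of $H^+$ modulo $2$. They join hidden items to hidden users, hidden items to revealed users, and revealed items to hidden users, respectively. Add the first block row to the second, and then the first block column to the second. The result is block triangular, and so
\[
\rank B\ge\rank\begin{pmatrix}B_0&B_1\end{pmatrix}+\rank\begin{pmatrix}B_0\\B_2\end{pmatrix}.
\]

Discard the at most $f$ hidden items that meet an edge outside $\mathcal T$. The edges at any nonempty set of remaining hidden items form a forest in which those items have degree at least two. This forest has a leaf, which must be a user. The rows of those items therefore have nonzero sum. Hence the remaining rows of $(B_0\ B_1)$ are independent. The same argument applies to the hidden users, and $\rank B\ge v-2f$. This proves (\ref{cum}).

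\emph{Step 4: reduction to trees.} Insert (\ref{cum}) in (\ref{W}) and fix $\mathcal T$. An edge outside $\mathcal T$ has at most $(D+2)^2\le q$ possible positions. It contributes a factor $\lambda\rho_eq^2\le q^3n^{s+t-1}$. Summing over such edges gives at most $\sum_{f\ge\ell/2}\omega^{2f}\le2\omega^\ell$.

Removing $e_0$ from $\mathcal T$ leaves trees rooted at $i_0$ and $j_0$. Weight a rooted tree by a factor $\lambda\rho_e$ for each edge, $1/q$ for each hidden vertex, and a further $\omega$ for each childless hidden vertex. Let $z_u$ be the total weight of all trees rooted at $u$ in which revealed vertices are childless. Thus $z_u=1$ for revealed $u$, and
\begin{equation}\label{trees}
\E W^2\le2z_{i_0}z_{j_0}.
\end{equation}

\emph{Step 5: the sum over trees.} Let $z_u^{(l)}$ be the same sum over trees with at most $l$ levels of hidden vertices. It equals $1$ for revealed $u$. For hidden $u$, we have $z_u^{(0)}=0$, and choosing the set of children gives
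\begin{equation}\label{rec}
z_u^{(l+1)}\le\frac{\omega+e^{h_u}-1}{q},\qquad h_u=\lambda\sum_{u'}\rho_{u,u'}z_{u'}^{(l)} .
\end{equation}
The sum is over the vertices on the other side. Put
\[
Q_l=\frac1n\sum_i\Big(\frac ni\Big)^sz_i^{(l)},\qquad
Q'_l=\frac1n\sum_j\Big(\frac nj\Big)^tz_j^{(l)} .
\]
Then $h_i\le b(n/i)^sQ'_l$ and $h_j\le b(n/j)^tQ_l$. Suppose that
\begin{equation}\label{small}
bx^{-s}Q'_l\le1,\qquad bx^{-t}Q_l\le1 .
\end{equation}
Then every hidden vertex has $h_u\le1$, so $e^{h_u}-1\le2h_u$. Sum (\ref{rec}) over the hidden vertices, add the revealed ones, and compare the sums with integrals. Using $\omega\le x$, $xn\ge1$ and $t<1/2$, we obtain
\begin{align*}
Q_{l+1}&\le Gx^{1-s}+G\max\{1,x^{1-2s}\}\,bQ'_l/q,\\
Q'_{l+1}&\le Gx^{1-t}+G\,bQ_l/q ,
\end{align*}
for a constant $G\ge1$ that depends only on $s,t$. The first terms also bound $Q_0$ and $Q'_0$. Choose $c_0=1/(2G)$.

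If $s<1/2$, then $b=c_0q=c_0x^{2s-1}$. The bounds $Q_l,Q'_l\le2Gx^{1-s}$ imply (\ref{small}), because $t\le s$. By the two inequalities above, they pass from $l$ to $l+1$.

If $s>1/2$, then $q=x^{2t-1}$ and $b=c_0x^{s+t-1}$. The bounds $Q_l\le2Gx^{1-s}$ and $Q'_l\le2Gx^{1-t}$ give $bQ'_l\le x^s$ and $bQ_l\le x^t$, which is (\ref{small}). The second terms in the two inequalities are then at most $Gx^{1-s}/q$ and $Gx^t/q=Gx^{1-t}$. So these bounds also pass to $l+1$.

In both cases (\ref{small}) holds for all $l$. By (\ref{rec}), every hidden vertex has $z_u\le(\omega+e-1)/q\le2/q$. Now (\ref{trees}) gives $\E W^2\le8/q^2$, which proves (\ref{goal}).
\end{proof}

\textbf{Proof of Corollary~\ref{lowrank}}
\begin{proof}
(a) By Haussler's theorem~\cite{haussler}, a class of 0-1 functions of VC dimension $d$ contains an $L_1$ $\delta$-net of size at most $e(d+1)(2e/\delta)^d$, under any probability measure. Halfspaces in $\mathbb R^r$ have VC dimension $r+1$. Replace each user vector by a nearest member of such a net, under the law of the item vectors. Then do the same for the item vectors, under the law of the replaced user vectors. This exhibits a $(K,\eta+2\delta)$-model with $K\le\delta^{-Cr}$. Apply Theorem~\ref{upper}.

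(b) We use the approximation of parity from~\cite{aspnes,alman}. Over the integers, $z=\mathbf u_i\cdot\mathbf v_j$ is binomial with parameters $d$ and $1/4$. By Hoeffding's inequality, with probability at least $1-\eta/2$ it lies in a fixed interval of length $w=\sqrt{2d\log(4/\eta)}$. Some polynomial $g$ of degree at most $w$ equals $(-1)^z$ at the integers of this interval.

Expanding $\varepsilon_i\varepsilon'_j\,g(z)$ into multilinear monomials writes it as an inner product in dimension at most $(d+1)^w$. This dimension is at most $r$ when $d$ is a sufficiently small multiple of $(\log r/\log\log r)^2$. Thresholding at zero reproduces $Y_{ij}$ except with probability at most $\eta/2+\eta/2$. For large $r$, Theorem~\ref{lower} then applies whenever $k,D\le K^{\kappa/6}$.
\end{proof}

\end{document}
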